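\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\N}{\mathrm{N}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
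\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{Suboptimality of Least Squares and Exact Posterior Contraction in $\LL_1$ for Isotonic Regression in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the estimation of a bounded, coordinatewise nondecreasing regression function of $d\ge 3$ predictors whose density on the unit cube is bounded above and away from zero. The isotonic least squares estimator is known to be minimax optimal in $\LL_2$ up to logarithmic factors. We prove that it is suboptimal, by a power of the sample size $n$, in $\LL_p$ for every $1\le p<2$. For centered nondegenerate errors with an exponential moment, its maximal $\LL_p$-risk has the exact order $n^{-1/(2d)}$, whereas $n^{-1/(d+2)}$ is attainable in $\LL_1$. The slow rate already appears in the bias at Lipschitz functions. Under normal errors, it is shared by the least absolute deviation and Huber estimators. We also show that the maximum likelihood estimator of a monotone density bounded by $2$ on the cube has maximal total variation risk of the exact order $n^{-1/(2d)}$, so it is not minimax either. Finally, for normal errors and a prior with negligible shrinkage, we show that the projection-posterior based on $J^d=o(n/\log n)$ bins has the exact worst-case $\LL_1$-contraction rate $J^{-1}+(J^{d-2}/n)^{1/4}$. This rate is optimal only for $J\asymp n^{1/(d+2)}$. When $J$ is of a larger order, the $\LL_1$-credible balls obtained from the $\LL_2$-projection have worst-case coverage tending to zero.
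\vskip 0.3cm

\noindent
{\bf Keywords:} Multivariate isotonic regression; Least squares estimator; Block decreasing density; Projection-posterior; Contraction rate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A main attraction of shape restricted inference is that the restriction can take the place of a smoothing parameter. One projects the data on the shape class and hopes to obtain a rate-optimal estimator. For monotone functions of one variable, this hope is justified for a range of losses. The isotonic least squares estimator and the Grenander estimator of a monotone density both attain the optimal rate $n^{-1/3}$ in $\LL_1$, and the former does so in $\LL_p$ for all $1\le p<3$; see Groeneboom \cite{groeneboom}, Birg\'e \cite{birge} and Zhang \cite{zhang}. Robertson et al.\ \cite{robertson} give the classical theory for general partial orders.

For coordinatewise monotone functions of $d\ge2$ variables, the entropy integral diverges, and minimum contrast estimators over classes that large can be suboptimal (Birg\'e and Massart \cite{birgemassart}). Nevertheless, Chatterjee et al.\ \cite{cgs} for $d=2$, and Han et al.\ \cite{hwcs} for general $d$, proved that least squares attains the minimax $\LL_2$-rate $n^{-1/(2d)}$ up to logarithmic factors. Han \cite{han} sharpened and extended these results, and isotonic regression has become a standard example of a very large model in which empirical risk minimization remains optimal. However, the minimax rate depends on the loss. Deng and Zhang \cite{dengzhang} obtained the lower bound $n^{-\min\{1/(d+2),\,1/(pd)\}}$ in $\LL_p$. The $\LL_1$-rate $n^{-1/(d+2)}$, which is faster than the $\LL_2$-rate when $d\ge3$, is attained by the block estimator of Fokianos et al.\ \cite{fokianos}. The same rate is minimax in total variation for bounded block decreasing densities on a cube (Biau and Devroye \cite{biau}). The maximum likelihood estimator in that model was characterized by Polonik \cite{polonik}, and Gao and Wellner \cite{gaowellner} bounded its rate from above. To our knowledge, it has not been determined whether least squares or maximum likelihood attains the optimal $\LL_1$-rate for any $d\ge 3$.

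Projections are also used in Bayesian inference. Lin and Dunson \cite{lindunson} and Chakraborty and Ghosal \cite{cg} projected draws from an unrestricted posterior on the monotone functions. Wang and Ghosal \cite{wg} developed this approach in $d$ dimensions, starting from a conjugate prior on step functions with $J^d$ bins. They obtained the $\LL_1$-contraction rate $J^{-1}+(J^d/n)^{1/2}$, which is optimal for $J\asymp n^{1/(d+2)}$, and compared their estimator numerically with least squares under the $\LL_1$-loss. Their bound is inherited from the unrestricted posterior, so it credits all the smoothing to the bins and none to the projection. This raises the question of whether the bins are needed at all. The question also matters for uncertainty quantification, because coverage is usually secured by taking more bins than estimation requires. This was done in \cite{cg} for $d=1$, and in Wang and Ghosal \cite{wgcoverage} for general $d$ with a block map in place of the projection.

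In this paper, we show that for $d\ge3$ the projection alone is not enough. Suppose that the design density is bounded above and away from zero, and that the errors are centered, nondegenerate and have an exponential moment. We prove that the maximal $\LL_p$-risk of least squares over monotone functions with values in $[0,1]$ has the exact order $n^{-1/(2d)}$ for every $1\le p<2$, and that for each such $p$ another estimator is faster by a power of $n$. The lower bound holds for the bias at Lipschitz functions and, up to a factor $(\log n)^{-2}$, for the risk at one fixed Lipschitz function. The exact rate extends to a class of convex losses and, in total variation, to the maximum likelihood estimator of a bounded monotone density. For normal errors, $J^d=o(n/\log n)$ and negligible prior shrinkage, we find the exact worst-case rate $J^{-1}+(J^{d-2}/n)^{1/4}$ of the projection-posterior. Its second term is a bias that \emph{increases} with the number of bins. As a result, for the $\LL_2$-projection, undersmoothing makes the worst-case coverage of $\LL_1$-credible balls tend to zero.

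The mechanism is geometric. Each level set of an isotonic fit maximizes a sum of scores over upper sets. A tilted boundary can follow the noise along an antichain, which raises the normalized score by an amount of the order $n^{-1/d}$. A boundary made of faces parallel to the coordinate hyperplanes gains much less. If the true function is a staircase with steps of size $1/K$, then replacing a true level set by one with a tilted boundary costs only a multiple of $K^{-2}$. Hence the fit cuts through the steps once $K$ exceeds a multiple of $n^{1/(2d)}$, although each step then holds enough observations to be estimated accurately.

The closest earlier work is the following. The antichain construction, and the order of the empirical process indexed by upper sets, go back to Dudley \cite{dudley}. Han et al.\ \cite{hwcs} used antichains to show that least squares on a lattice does not adapt to constant functions at the parametric rate. Kur et al.\ \cite{kggs} proved that \emph{convex} least squares is suboptimal in $\LL_2$ for $d\ge5$ by means of piecewise affine functions with about $\sqrt n$ pieces, and our staircase is the monotone counterpart of their example; see also \cite{riskbias} for convex and Lipschitz regression. Kur et al.\ \cite{kpr} showed that suboptimality of least squares in $\LL_2$ must come from its bias. Lower bounds in $\LL_2$ do not imply lower bounds in $\LL_1$, so we work with level sets instead, and we detect the bias by an explicit linear functional.

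Section~\ref{sec:setup} introduces the model and the procedures, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}. The appendix contains a characterization of level sets and a chaining bound.

\section{Setup, prior and posterior}
\label{sec:setup}

The dimension $d\ge3$ is fixed throughout. We write $|A|$ for the Lebesgue measure of $A\subset[0,1]^d$, $\Ind_A$ for its indicator, and $\|\cdot\|_p$ for the Lebesgue $\LL_p$-norm on $[0,1]^d$. The vector of ones is $\bm 1$, and $\bar x=(x_1+\cdots+x_d)/d$. The relation $\bx\preceq\bx'$ means that $x_k\le x_k'$ for all $k$. The positive constants $c$ and $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $d$ and on the fixed quantities in the assumptions and statements. They never depend on $n$, $J$ or the true function.

\begin{definition}
A function $f$ on $[0,1]^d$ is monotone if $\bx\preceq\bx'$ implies $f(\bx)\le f(\bx')$. A set $U$ is an upper set if $\Ind_U$ is monotone. We say that $U$ cuts a set $Q$ if $Q$ meets both $U$ and its complement.
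\end{definition}

Let $\cM$ be the class of monotone functions, $\cM_{[0,1]}$ the subclass with values in $[0,1]$, and $\cU$ the class of upper sets. Let $\cH(\alpha,L)$ be the H\"older ball of functions whose partial derivatives of orders up to $\lceil\alpha\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Thus $\cH(1,L)$ consists of Lipschitz functions.

For an integer $J$, split $[0,1]$ into the intervals $[0,1/J],(1/J,2/J],\ldots,(1-1/J,1]$. Their products are the bins $I_{\bj}$, $\bj\in\{1,\ldots,J\}^d$. Let $\cF_J$ be the class of functions that are constant on every bin, and $\cU_J$ the class of upper sets that are unions of bins. For $f\in\cM$, define $f^-,f^+\in\cM\cap\cF_J$ to be equal to $f((\bj-\bm1)/J)$ and $f(\bj/J)$, respectively, on $I_{\bj}$. The indices fall into at most $dJ^{d-1}$ diagonals $\{\bj,\bj+\bm1,\ldots\}$. Telescoping along these, as in Lemma~A.2 of \cite{wg}, gives
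\begin{equation}
\label{eq:approx}
f^-\le f\le f^+,\qquad \|f^+-f^-\|_1\le d\{f(\bm1)-f(\bm0)\}/J .
\end{equation}

The data $\DD_n$ consist of $n$ independent observations from the model
\begin{equation}
\label{eq:model}
Y=f_0(\bX)+\varepsilon,\qquad f_0\in\cM_{[0,1]},
\end{equation}
where $\varepsilon$ is independent of $\bX$ and has a fixed distribution. Probability and expectation under $f_0$ are denoted by $\P_0$ and $\E_0$.

\begin{assumption}[Design]
\label{ass:design}
The predictor $\bX$ has a density $g$ on $[0,1]^d$ with $0<g_-\le g\le g_+<\infty$.
\end{assumption}

Let $\rho:\RR\to\RR$ be convex with a minimum at zero, and let $\psi$ be its right derivative. The \emph{isotonic estimator} $\hat f_n$ is any measurable choice of a minimizer of $\sum_{i=1}^n\rho(Y_i-f(\bX_i))$ over $f\in\cM$ that takes values in $[\min_iY_i,\max_iY_i]$. Such minimizers exist, since truncation to this interval does not increase the criterion. Any monotone interpolation between the design points is allowed.

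\begin{assumption}[Loss and error]
\label{ass:loss}
Put $m(u)=\E\psi(\varepsilon+u)$. For some $a_0>0$, the expectations $\E e^{a_0|\varepsilon|}$ and $\E e^{a_0|\psi(\varepsilon\pm4)|}$ are finite, $a_0\le m(u)/u\le 1/a_0$ for $0<|u|\le4$, and $\E|\psi(\varepsilon+u)|\ge a_0$ for $|u|\le 4$.
\end{assumption}

For least squares, $\rho(u)=u^2/2$, this holds whenever $\varepsilon$ is centered, nondegenerate and has an exponential moment. For centered normal errors, it also holds for $\rho(u)=|u|$ and for the Huber loss.

We next recall the projection-posterior of Wang and Ghosal \cite{wg}. The heights of $f=\sum_{\bj}\theta_{\bj}\Ind_{I_{\bj}}$ are given independent $\N(\zeta_{\bj},\sigma^2\lambda_{\bj}^2)$ priors, and the working error distribution is $\N(0,\sigma^2)$. Let $N_{\bj}$ be the number of design points in $I_{\bj}$. The heights are a posteriori independent, with
\begin{equation}
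\label{eq:posterior}
\theta_{\bj}\mid\DD_n\sim\N\Big(\frac{\sum_{i:\bX_i\in I_{\bj}}Y_i+\lambda_{\bj}^{-2}\zeta_{\bj}}{N_{\bj}+\lambda_{\bj}^{-2}},\ \frac{\sigma^2}{N_{\bj}+\lambda_{\bj}^{-2}}\Big).
\end{equation}
Fix $q\in\{1,2\}$. A draw from \eqref{eq:posterior} is mapped to its $\LL_q$-projection, a measurably chosen function $f^*=\sum_{\bj}\theta^*_{\bj}\Ind_{I_{\bj}}\in\cM\cap\cF_J$ minimizing $\sum_{\bj}N_{\bj}|\theta_{\bj}-\theta_{\bj}^*|^q$. The law $\Pi(\cdot\mid\DD_n)$ of $f^*$ is the projection-posterior.

\begin{assumption}[Prior]
\label{ass:prior}
The errors are $\N(0,\sigma_0^2)$, and $\sigma_0,\sigma>0$ are fixed but need not be equal. The integer $J=J_n$ is deterministic, with $J^d(\log n)/n\to0$. The hyperparameters may depend on $n$, with the $\zeta_{\bj}$ uniformly bounded and the $\lambda_{\bj}^2$ uniformly bounded away from zero.
\end{assumption}

The shrinkage caused by the prior is measured by $\kappa_n=(J^d/n)\max_{\bj}\lambda_{\bj}^{-2}$. By the Chernoff bound, the event
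$$
\Omega_n=\{g_-/2\le J^dN_{\bj}/n\le2g_+\text{ for all }\bj\}
$$
has probability tending to one. We write $\E_0^X$ for the expectation over both the errors and the posterior draw, given the design points.

\section{Main results}
\label{sec:main}

The first theorem gives the exact order of the maximal risk of the isotonic estimator. Its second and third parts show that the lower bound needs neither jumps nor a true function that changes with $n$.

\begin{theorem}
\label{thm:erm}
Let $d\ge3$ and let Assumptions~{\rm\ref{ass:design}} and {\rm\ref{ass:loss}} hold. Then the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[{\rm(i)}] For every $1\le p<2$,
$$
\sup_{f_0\in\cM_{[0,1]}}\big(\E_0\|\hat f_n-f_0\|_p^p\big)^{1/p}\asymp n^{-1/(2d)}.
$$
\item[{\rm(ii)}] For every $\alpha\ge1$ and $L>0$,
$$
\sup_{f_0\in\cM_{[0,1]}\cap\cH(\alpha,L)}\|\E_0\hat f_n-f_0\|_1\gtrsim n^{-\alpha/\{d(\alpha+1)\}}.
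$$
\item[{\rm(iii)}] There is a Lipschitz function $f_0\in\cM_{[0,1]}$, not depending on $n$, such that
$$
\E_0\|\hat f_n-f_0\|_1\gtrsim n^{-1/(2d)}(\log n)^{-2}.
$$
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:subopt}
Suppose in addition that $\E\varepsilon=0$. For every $1\le p<2$, there are $\delta>0$ and estimators $\check f_n$ with
$$
\sup_{f_0\in\cM_{[0,1]}}\big(\E_0\|\check f_n-f_0\|_p^p\big)^{1/p}\lesssim n^{-1/(2d)-\delta}.
$$
For $p=1$, the right side can be taken to be $n^{-1/(d+2)}$. Hence $\hat f_n$ is not minimax rate optimal in $\LL_p$ for any $1\le p<2$.
\end{corollary}

For least squares with normal errors, the polynomial loss does not extend to $p=2$, nor to the $\LL_1$-risk with $d\le2$, by the results in \cite{zhang,cgs,hwcs}. For $\alpha>1$ we do not claim that the bound in Part (ii) is sharp. It is of a larger order than $n^{-1/(d+2)}$ whenever $\alpha<d/2$. For such $\alpha$, the worst case of least squares over $\alpha$-smooth monotone functions is therefore worse than that of a tuned regressogram over all of $\cM_{[0,1]}$.

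Next, we consider density estimation, where the $\LL_1$-distance is twice the total variation distance. Let $\mathcal D$ be the class of monotone probability densities on $[0,1]^d$ that are bounded by $2$, and let $\bX_1,\ldots,\bX_n$ be a sample from $f_0\in\mathcal D$. Let $\hat f_n^{\rm ML}$ maximize $\prod_if(\bX_i)$ over all monotone densities on $[0,1]^d$. After the reflection $\bx\mapsto\bm1-\bx$, this is the maximum likelihood estimator of a block decreasing density.

\begin{theorem}
\label{thm:density}
For $d\ge3$ and all sufficiently large $n$,
$$
\sup_{f_0\in\mathcal D}\E_0\|\hat f_n^{\rm ML}-f_0\|_1\asymp\sup_{f_0\in\mathcal D}\|\E_0\hat f_n^{\rm ML}-f_0\|_1\asymp n^{-1/(2d)}.
$$
\end{theorem}

By \eqref{eq:approx}, the histogram with $J^d$ bins has $\LL_1$-risk at most $2d/J+(J^d/n)^{1/2}$ on $\mathcal D$, and so attains the rate $n^{-1/(d+2)}$. Thus the multivariate Grenander estimator is polynomially suboptimal in total variation.

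The last theorem determines the effect of the number of bins on the projection-posterior. Put
\begin{equation}
\label{eq:eps}
\epsilon_n=J^{-1}+(J^{d-2}/n)^{1/4}.
\end{equation}
Let $\hat f_n^*$ be the projection-posterior mean. For a fixed $\gamma\in(0,1)$, let $R_n$ be the smallest $R$ such that $\Pi(\|f^*-\hat f_n^*\|_1\le R\mid\DD_n)\ge1-\gamma$.

\begin{theorem}
\label{thm:posterior}
Let $d\ge3$, $q\in\{1,2\}$ and $L>0$, and let Assumptions~{\rm\ref{ass:design}} and {\rm\ref{ass:prior}} hold.
\begin{enumerate}
\item[{\rm(i)}] For large $n$, on $\Omega_n$, we have $\E_0^X\|f^*-f_0\|_1\lesssim\epsilon_n+\kappa_n$ uniformly over $f_0\in\cM_{[0,1]}$.
\item[{\rm(ii)}] If $\kappa_n=o(\epsilon_n)$, then there are $c>0$ and nonrandom $f_{0,n}\in\cM_{[0,1]}\cap\cH(1,L)$ such that under $f_0=f_{0,n}$, for large $n$, on $\Omega_n$,
$$
\|\E_0^Xf^*-f_{0,n}\|_1\ge c\epsilon_n,\qquad \E_0^X\,\Pi(\|f^*-f_{0,n}\|_1\ge c\epsilon_n\mid\DD_n)\ge c .
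$$
\item[{\rm(iii)}] If $\kappa_n=o(\epsilon_n)$, $q=2$ and $J/n^{1/(d+2)}\to\infty$, then under $f_0=f_{0,n}$, for every fixed $M>0$,
$$
\P_0(\|\hat f_n^*-f_{0,n}\|_1\le MR_n)\to0 .
$$
\end{enumerate}
\end{theorem}

\begin{remark}
For prior variances bounded above and below, as in \cite{wg}, the condition $\kappa_n=o(\epsilon_n)$ holds when $J=o(n^{3/(3d+2)})$. For a diffuse prior, such as $\lambda_{\bj}^2=n$, it holds for every $J$ allowed by Assumption~\ref{ass:prior}. Under this condition, the worst-case contraction rate is optimal if and only if $J\asymp n^{1/(d+2)}$. The second term in \eqref{eq:eps} is the geometric mean of the two terms $J^{-1}$ and $(J^d/n)^{1/2}$ in the bound of \cite{wg}. Thus the projection does reduce the error of an undersmoothed posterior, but not down to the optimal order. At $J=n^{1/d}$, the expression \eqref{eq:eps} becomes the rate in Theorem~\ref{thm:erm}.
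\end{remark}

\section{Proofs}
\label{sec:proofs}

We first isolate what the three procedures have in common. Let $\hat f$ be a random bounded monotone function with $\E\|\hat f\|_1<\infty$, and put $\hat U_t=\{\hat f>t\}$. Let $J$ be an integer, $N=J^d$, $\tau\in(0,1]$ and $b\in(0,1)$. Let $\tilde f$ be a nonrandom function, and let $\cU^*$ be either $\cU$ or $\cU_J$. The following conditions concern a level $t$, a nonrandom function $\mu_t$, and a random signed measure $W_t$ with total variation measure $|W_t|$.
\begin{enumerate}
\item[(C1)] Almost surely, $\hat U_t$ belongs to $\cU^*$ and maximizes $S_t(U)=\int_U\mu_t+W_t(U)$ over $U\in\cU^*$.
\item[(C2)] The function $\mu_t$ has the sign of $\tilde f-t$, and $b\min\{|\tilde f-t|/\tau,1\}\le|\mu_t|\le|\tilde f-t|/(b\tau)$.
\item[(C3)] For every measurable $A$ and $0\le z\le bN$,
$$
\log\E e^{\pm zW_t(A)}\le z^2|A|/(bN),\qquad \log\E e^{z|W_t|(A)}\le z|A|/b .
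$$
\item[(C4)] We have $\E|W_t(I_{\bj})|\ge b/N$ for every bin on which $|\tilde f-t|\le b\tau$.
\end{enumerate}
Condition (C3) implies that $\E W_t(A)=0$. In the two propositions below, all constants depend only on $b$ and $d$.

\begin{proposition}
\label{prop:upper}
Let {\rm(C1)--(C3)} hold at $t$, and let $\underline f\le\tilde f\le\overline f$ with nonrandom $\underline f,\overline f\in\cM\cap\cF_J$. Then for every $s>0$,
$$
\E\big|\{\overline f+s\le t<\hat f\}\big|+\E\big|\{\hat f\le t\le\underline f-s\}\big|\lesssim(1+\tau/s)/J .
$$
\end{proposition}

\begin{proof}
The set $V=\{\overline f+s>t\}$ belongs to $\cU_J$, and the first set in the statement is $D=\hat U_t\setminus V$. Comparing $\hat U_t$ with $\hat U_t\cap V\in\cU^*$ in (C1) gives $S_t(D)\ge0$. Since $\tilde f-t\le-s$ on $D$, condition (C2) yields
$$
b\min\{s/\tau,1\}\,|D|\le W_t(D)\le2\sup_{U\in\cU}|W_t(U)| .
$$
The right side has expectation at most $C/J$ by Lemma~\ref{lem:chain}(i). The second set is $V'\setminus\hat U_t$ with $V'=\{\underline f-s\ge t\}$. It is treated in the same way, by comparing $\hat U_t$ with $\hat U_t\cup V'$.
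\end{proof}

For the lower bounds we use a second, coarser grid. Let $K$ be a power of two and $0<\eta\le1/(16d)$. Divide $[0,1]^d$ into $K^d$ congruent cubes, called blocks. In the affine coordinates that identify a block $B$ with $[0,1]^d$, define its \emph{core} to be $[2\eta,1-2\eta]^d$, and let $B^-=[\eta,2\eta]^d$ and $B^+=[1-2\eta,1-\eta]^d$. Put
$$
\Lambda(f)=\sum_B\Big(\int_{B^+}f-\int_{B^-}f\Big),\qquad \Lambda(U)=\Lambda(\Ind_U),
$$
so that $|\Lambda(f)|\le\|f\|_1$.

Let $U$ be an upper set. Every block contributes a nonnegative amount to $\Lambda(U)$, because $B^+$ is a translate of $B^-$ by a positive vector. If $U$ cuts the core of $B$, then $U$ contains $B^+$ and is disjoint from $B^-$. Blocks not cut by $U$ contribute nothing, and $U$ cuts at most one block on each diagonal. Hence
\begin{equation}
\label{eq:Lambda}
(\eta/K)^d\,\#\{\text{cores cut by }U\}\le\Lambda(U)\le d/K .
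\end{equation}

Fix an infinitely differentiable nondecreasing $F:\RR\to\RR$, depending only on $\eta$, with $F(0)=0$, $F(y+1)=F(y)+1$ and $F=1/2$ on $[\eta,1-\eta]$. Define the smooth staircase
$$
h_K(\bx)=\frac1{dK}\sum_{k=1}^dF(Kx_k).
$$
It belongs to $\cM_{[0,1]}$, and on each block it takes a single value on $B^-\cup B^+$. By these facts and scaling, for every real $u$ and every $\alpha\ge1$,
\begin{equation}
\label{eq:stair}
|h_K(\bx)-\bar x|\le1/K,\qquad\Lambda(h_K)=\Lambda(\{h_K>u\})=0,\qquad h_K\in\cH(\alpha,C_{\alpha,\eta}K^{\alpha-1}).
\end{equation}

\begin{proposition}
\label{prop:lower}
There are $\eta\in(0,1/(16d)]$ and $c_1,c_2\in(0,1)$ such that the following hold whenever $K$ is a power of two, $\beta>0$, and
\begin{equation}
\label{eq:scale}
K\le\eta J,\qquad\beta/K^2\le c_1\tau/J .
\end{equation}
\begin{enumerate}
\item[{\rm(i)}] Let {\rm(C1)--(C4)} hold at $t$, and let $u\in[1/4,3/4]$. Suppose that $|\tilde f-t|\le6\beta/K$ on the band $\{\bx:|\bar x-u|\le3/K\}$, and that $\tilde f(\bx)-t$ has the sign of $\bar x-u$ outside the band. Then $\E\Lambda(\hat U_t)\ge c_2/K$.
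\item[{\rm(ii)}] Suppose that $|\tilde f(\bx)-a-\beta\bar x|\le3\beta/K$ for some $a\in\RR$ and all $\bx$, and that {\rm(C1)--(C4)} hold at almost every $t\in[a+\beta/4,a+3\beta/4]$. Then $f=a+\beta h_K$ satisfies
$$
\|\E\hat f-f\|_1\ge\frac{c_2\beta}{2K},\qquad\P\Big(\|\hat f-f\|_1\ge\frac{c_2\beta}{4K}\Big)\ge\frac{c_2}{2d}.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We first show that $\hat U_t$ collects much noise, and then that it must cut many cores to do so.

Let $\ell=\lceil dJu\rceil$ and consider the layer of bins with $j_1+\cdots+j_d=\ell$. Since $J\ge K/\eta\ge16d$, any integers $j_1,\ldots,j_{d-1}$ within $J/(8d)$ of $\ell/d$ can be completed to an index in the layer. Hence the layer has at least $\{J/(8d)\}^{d-1}$ bins. On these bins $|\bar x-u|\le1/J$, so they lie in the band. By \eqref{eq:scale}, $6\beta/K\le6c_1\tau$, so (C4) applies to them if $c_1\le b/6$.

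Let $U'$ be the union of all bins with $j_1+\cdots+j_d>\ell$ and of those bins in the layer for which $W_t(I_{\bj})>0$. Distinct indices in the layer are incomparable, so $U'\in\cU_J$. As $W_t$ is centered,
$$
\E W_t(U')=\frac12\sum_{\bj\text{ in the layer}}\E|W_t(I_{\bj})|\ge\frac{c_0}J,\qquad c_0=\frac b{2(8d)^{d-1}} .
$$
Outside the band, $U'$ coincides with $\{\mu_t>0\}$. The band has measure at most $6d/K$, so (C2) and \eqref{eq:scale} give
$$
\int_{\hat U_t}\mu_t-\int_{U'}\mu_t\le\frac{6d}K\cdot\frac{6\beta}{Kb\tau}\le\frac{36dc_1}{bJ}\le\frac{c_0}{2J},
$$
once $c_1$ is small enough. Since $S_t(\hat U_t)\ge S_t(U')$, we obtain
\begin{equation}
\label{eq:gain}
\E W_t(\hat U_t)\ge c_0/(2J).
\end{equation}

Let $\cV$ be the class of upper sets that cut at most $\eta K^{d-1}$ cores. The union of the cores is a product set $E^d$, where $E$ is a union of $K$ intervals of total length $1-4\eta$. Its complement is the disjoint union of the $d$ product sets
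$$
P_k=E^{k-1}\times([0,1]\setminus E)\times[0,1]^{d-k},\qquad k=1,\ldots,d.
$$
We have $2^{3-d}\eta\le|P_k|\le4\eta$ and $N\ge\eta^{-d}$, so all these product sets, as well as $E^d$, have measure at least $1/N$. Apply Lemma~\ref{lem:chain}(i) to each $P_k$. Apply Lemma~\ref{lem:chain}(ii) to $E^d$, whose cells of level $\log_2K$ are the cores. Since $K/J\le\eta$, this gives
$$
\E\sup_{U\in\cV}|W_t(U)|\le C\{\eta^{1-1/d}+\eta+(K/J)^{1/2}\}/J\le3C\sqrt\eta/J,
$$
with $C$ not depending on $\eta$. Fix $\eta$ so small that $3C\sqrt\eta\le c_0/4$. By \eqref{eq:gain}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:chain}(i) for the whole cube,
$$
\frac{c_0}{4J}\le\E\Big[\sup_{U\in\cU}|W_t(U)|\,\Ind\{\hat U_t\notin\cV\}\Big]\lesssim\frac1J\,\P(\hat U_t\notin\cV)^{1/2}.
$$
Thus $\hat U_t$ cuts more than $\eta K^{d-1}$ cores with probability bounded away from zero. The claim follows from \eqref{eq:Lambda}.

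(ii) Part (i) applies at $t=a+\beta u$ for almost every $u\in[1/4,3/4]$. Let $Z$ be the integral of $\Lambda(\hat U_t)$ over $t\in[a+\beta/4,a+3\beta/4]$. Then $\E Z\ge c_2\beta/(2K)$, and $0\le Z\le d\beta/(2K)$ by \eqref{eq:Lambda}. The functional $\Lambda$ vanishes at constants and at $h_K$, and it is nonnegative at upper sets. Therefore
$$
\Lambda(\hat f-f)=\Lambda(\hat f)=\int_\RR\Lambda(\hat U_t)\,dt\ge Z .
$$
By linearity, $\|\E\hat f-f\|_1\ge\E\Lambda(\hat f-f)\ge\E Z$. Moreover $\|\hat f-f\|_1\ge Z$, and the two bounds on $Z$ imply that $\P\{Z\ge c_2\beta/(4K)\}\ge c_2/(2d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
Take $\hat f=\hat f_n$, $J=\lceil n^{1/d}\rceil$, $\tau=1$, $\tilde f=f_0$ and $\cU^*=\cU$, so that $N\asymp n$. For $|t|\le3$, put $\xi_i=\psi(Y_i-t)$ and
$$
S_t(A)=\frac1n\sum_{i=1}^n\xi_i\Ind_A(\bX_i),\qquad\mu_t=g\cdot m(f_0-t),\qquad W_t=S_t-\E_0S_t .
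$$
By Lemma~\ref{lem:level}(i) and Fubini's theorem, (C1) holds at almost every $t$. Condition (C2) follows from the assumptions. Since $\psi$ is monotone and $|f_0-t|\le4$, we have $\E_0(e^{a_0|\xi_1|}\mid\bX_1)\le C$. Hence for $0\le z\le a_0n/2$,
$$
\log\E_0e^{\pm zW_t(A)}\le n\,\E_0\big[(e^{\pm z\xi_1/n}-1\mp z\xi_1/n)\Ind_A(\bX_1)\big]\lesssim z^2|A|/n .
$$
Also $|W_t|(A)\le n^{-1}\sum_i|\xi_i|\Ind_A(\bX_i)+C|A|$, and $n\,\E_0[(e^{z|\xi_1|/n}-1)\Ind_A(\bX_1)]\lesssim z|A|$. This proves (C3).

For (C4), let $T=nS_t(I_{\bj})$. The bin is empty with probability at least $c$, so $\E_0|T-\E_0T|\ge c|\E_0T|$. It contains exactly one point with probability at least $c$, so $\E_0|T|\ge ca_0$, and hence $\E_0|T-\E_0T|\ge ca_0-|\E_0T|$. Together these give $\E_0|T-\E_0T|\gtrsim1$. Thus (C1)--(C4) hold at almost every $t\in[-3,3]$, with $b$ not depending on $n$, $t$ or $f_0$.

(ii) Let $\beta=c_LK^{1-\alpha}$, where the constant $c_L\in(0,1]$ is so small that $\beta h_K\in\cH(\alpha,L)$ for all $K$; see \eqref{eq:stair}. Let $K$ be the smallest power of two with $\beta/K^2\le c_1/J$. Then $K\asymp J^{1/(\alpha+1)}$, so \eqref{eq:scale} holds for large $n$. By Proposition~\ref{prop:lower}(ii), the bias at $f_0=\beta h_K$ is at least a multiple of $K^{-\alpha}\asymp n^{-\alpha/\{d(\alpha+1)\}}$.

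(i) The lower bound follows from Part (ii) with $\alpha=1$ and Jensen's inequality. For the upper bound, we use Proposition~\ref{prop:upper} with $\underline f=f_0^-$ and $\overline f=f_0^+$. Let $\hat f^\circ$ be $\hat f_n$ truncated to $[-3,3]$, and let $e(\bx)$ be the distance from $\hat f^\circ(\bx)$ to the interval $[\underline f(\bx),\overline f(\bx)]$. Integrating the bound of the proposition over $t\in[-3,3]$ gives
\begin{equation}
\label{eq:excess}
\E\int(e-s)_+\lesssim(1+\tau/s)/J,\qquad s>0 .
\end{equation}
As $\tau=1$ and $e\le3$, Markov's inequality yields $\E_0|\{e>2s\}|\lesssim\min\{1,(Js^2)^{-1}\}$ for all $s>0$. Since $p<2$, integration against $s^{p-1}\,ds$ gives $\E_0\|e\|_p^p\lesssim J^{-p/2}$. By \eqref{eq:approx}, $\|f_0^+-f_0^-\|_p^p\le d/J$.

It remains to bound the truncation error. Proposition~\ref{prop:upper} with $s=1$, at one level in $(2,3)$ and one in $(-3,-2)$, shows that $\E_0|\{|\hat f_n|>3\}|\lesssim1/J$. Since also $|\hat f_n|\le1+\max_i|\varepsilon_i|$,
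$$
\E_0\|\hat f_n-\hat f^\circ\|_p^p\lesssim\int_3^\infty t^{p-1}\min\{J^{-1},ne^{-a_0t}\}\,dt\lesssim(\log n)^2/J .
$$
All three bounds are $O(J^{-p/2})=O(n^{-p/(2d)})$.

(iii) We place staircases of all dyadic sizes in successive slabs. Let $u_k=3/4-1/k$ and $w_k=u_{k+1}-u_k$. Choose $k_0\ge2$ such that $2^{-k}\le w_{k+1}/100$ for all $k\ge k_0$, and put
$$
f_0=\sum_{k\ge k_0}\min\{(h_{2^k}-u_k)_+,\,w_k\}\in\cM_{[0,1]} .
$$
By \eqref{eq:stair}, the summands have a common Lipschitz constant. The $k$th one equals $0$ where $\bar x\le u_k-2^{-k}$, and equals $w_k$ where $\bar x\ge u_{k+1}+2^{-k}$. Near any point, at most two terms of a partial sum are nonconstant. The partial sums are therefore uniformly Lipschitz, and so is their limit $f_0$. The same description shows that $f_0=h_{2^k}-u_{k_0}$ wherever $\bar x$ lies in the middle half of $[u_k,u_{k+1}]$.

Let $\beta=1$, and let $K=2^k$ be the smallest power of two with $K^2\ge J/c_1$. For large $n$, we have $k\ge k_0$ and \eqref{eq:scale} holds. Let $u$ lie in the middle quarter of $[u_k,u_{k+1}]$, and put $t=u-u_{k_0}$. The interval $[u-3/K,u+3/K]$ is interior to the middle half. By \eqref{eq:stair}, the conditions on $\tilde f=f_0$ in Proposition~\ref{prop:lower}(i) hold where $\bar x$ is in the middle half, and the sign condition extends to the rest of the cube by monotonicity. In particular $\{f_0>t\}=\{h_K>u\}$, so $\Lambda(\{f_0>t\})=0$. For almost every such $t$, it follows that
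$$
\E_0|\hat U_t\triangle\{f_0>t\}|\ge\E_0\Lambda(\hat U_t)\ge c_2/K .
$$
Integrating over these levels gives $\E_0\|\hat f_n-f_0\|_1\ge c_2w_k/(4K)\asymp n^{-1/(2d)}(\log n)^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:subopt}]
Let $r_n=n^{-1/(2d)}$. Let $f_1$ be the regressogram with $J\asymp n^{1/(d+2)}$, set to zero on empty bins and truncated to $[0,1]$. Given the design, on $\Omega_n$, each bin average has its mean between $f_0^-$ and $f_0^+$ and has variance $O(J^d/n)$. Since $\P_0(\Omega_n^c)=O(1/n)$, \eqref{eq:approx} gives $\E_0\|f_1-f_0\|_1\lesssim n^{-1/(d+2)}$. This settles the case $p=1$.

For $1<p<2$, fix $p'\in(p,2)$ and put $s=r_nn^{\delta'}$ with $\delta'>0$. Let $\check f_n(\bx)$ be the point of $[\hat f_n(\bx)-s,\hat f_n(\bx)+s]$ nearest to $f_1(\bx)$. Where $|\hat f_n-f_0|\le s$, we have $|\check f_n-f_0|\le\min\{|f_1-f_0|,2s\}$. Elsewhere $|\check f_n-f_0|\le2|\hat f_n-f_0|$. By Theorem~\ref{thm:erm}(i) with exponent $p'$,
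$$
\E_0\|\check f_n-f_0\|_p^p\lesssim s^{p-1}n^{-1/(d+2)}+s^{p-p'}r_n^{p'}
=r_n^p\big\{n^{\delta'(p-1)-(d-2)/(2d(d+2))}+n^{-\delta'(p'-p)}\big\}.
$$
Both exponents in the braces are negative when $\delta'$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Let $G_n$ be the empirical distribution. Take $\hat f=\hat f_n^{\rm ML}$, in the version given by Lemma~\ref{lem:level}(ii), together with $J=\lceil n^{1/d}\rceil$, $\tau=1$, $\tilde f=f_0$ and $\cU^*=\cU$. For $0<t<2$, put
$$
S_t(A)=G_n(A)-t|A|,\qquad\mu_t=f_0-t,\qquad W_t(A)=G_n(A)-\int_Af_0 .
$$
Lemma~\ref{lem:level}(ii) gives (C1) at almost every $t$, and (C2) is immediate. The computations in the proof of Theorem~\ref{thm:erm}, with $\xi_i=1$, give (C3) for all $f_0\in\mathcal D$, and (C4) when $f_0\ge1/2$.

Since $\hat f$ and $f_0$ are densities and $f_0\le2$,
$$
\tfrac12\|\hat f-f_0\|_1=\int(f_0-\hat f)_+\le\|f_0-f_0^-\|_1+s+\int_0^2\big|\{\hat f\le t\le f_0^--s\}\big|\,dt .
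$$
With $s=J^{-1/2}$, the expectation of the right side is $O(J^{-1/2})$ by \eqref{eq:approx} and Proposition~\ref{prop:upper}.

For the lower bound, let $K$ be the smallest power of two with $K^2\ge J/c_1$, and let $\beta=1/2$ and $a=1-\beta\int h_K$. Then $f_0=a+\beta h_K$ is a monotone density with values in $[1/2,3/2]$. By Proposition~\ref{prop:lower}(ii), $\|\E_0\hat f-f_0\|_1\gtrsim1/K\asymp n^{-1/(2d)}$. The norm of the bias does not exceed the risk, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:posterior}]
We condition on design points in $\Omega_n$ and put $\tau=(J^d/n)^{1/2}$, so that $\epsilon_n=J^{-1}+(\tau/J)^{1/2}$. By \eqref{eq:posterior}, under the joint law of the errors and the posterior draw, the $\theta_{\bj}$ are independent and normal with variances of the exact order $\tau^2$. The mean $\nu_{\bj}$ of $\theta_{\bj}$ differs by at most $C\kappa_n$ from the average of $f_0$ over the design points in $I_{\bj}$.

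Take $\hat f=f^*$, $\tilde f=\sum_{\bj}\nu_{\bj}\Ind_{I_{\bj}}$ and $\cU^*=\cU_J$. Put
$$
S_t(A)=\sum_{\bj}\xi_{\bj}|A\cap I_{\bj}|,\qquad
\xi_{\bj}=\frac{J^dN_{\bj}}n\times\begin{cases}(\theta_{\bj}-t)/\tau,&q=2,\\ \operatorname{sign}(\theta_{\bj}-t),&q=1,\end{cases}
$$
and let $\mu_t=\sum_{\bj}(\E_0^X\xi_{\bj})\Ind_{I_{\bj}}$ and $W_t=S_t-\E_0^XS_t$. Lemma~\ref{lem:level}(i), applied to the points $\bj/J$, gives (C1) at almost every $t$. Conditions (C2) and (C4) follow from normality and $J^dN_{\bj}/n\asymp1$. For $q=1$, this uses the facts that $2\Phi(y)-1\asymp\min\{y,1\}$ for $y\ge0$, where $\Phi$ is the standard normal distribution function, and that both signs have probability bounded away from zero when $|\nu_{\bj}-t|\le\tau$. The centered $\xi_{\bj}$ are independent and uniformly sub-Gaussian. Since $|A\cap I_{\bj}|\le1/N$ and $\sum_{\bj}|A\cap I_{\bj}|=|A|$, condition (C3) follows.

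Every projection takes its values in $[\min\theta_{\bj},\max\theta_{\bj}]$, because all $N_{\bj}$ are positive. For large $n$ we have $|\nu_{\bj}|\le2$, and $\tau^{-2}/\log n\to\infty$. Hence
\begin{equation}
\label{eq:tail}
\E_0^X(\sup|f^*|-3)_+\lesssim J^de^{-c/\tau^2}\lesssim1/J .
\end{equation}

(i) Apply Proposition~\ref{prop:upper} with $\underline f=f_0^--C\kappa_n$ and $\overline f=f_0^++C\kappa_n$. As before, this gives \eqref{eq:excess} for $f^*$ truncated to $[-3,3]$. Together with \eqref{eq:approx} and \eqref{eq:tail}, we get $\E_0^X\|f^*-f_0\|_1\lesssim s+(1+\tau/s)/J+\kappa_n$. Now take $s=(\tau/J)^{1/2}$.

(ii) Fix $\beta\in(0,1]$ so small that $\beta\bar x$ and all the functions $\beta h_K$ belong to $\cH(1,L)$. If $\tau J<4/(c_1\eta^2)$, then $\epsilon_n\asymp1/J$. In this case take $f_{0,n}(\bx)=\beta\bar x$. Its $\LL_1$-distance from $\cF_J$ is a positive constant times $1/J$, and both claims follow.

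Otherwise, let $K$ be the smallest power of two with $K^2\ge J/(c_1\tau)$. Then \eqref{eq:scale} holds and $1/K\asymp\epsilon_n$. For $f_{0,n}=\beta h_K$ and large $n$,
$$
|\tilde f(\bx)-\beta\bar x|\le\beta/K+\beta/J+C\kappa_n\le3\beta/K .
$$
Both claims now follow from Proposition~\ref{prop:lower}(ii). The constant $b$ is the same for all designs in $\Omega_n$, so $f_{0,n}$ is nonrandom.

(iii) We show that $f^*$ stays close to $\bar f=\E_0^Xf^*$. Write $(\theta_{\bj})$ as its mean plus a diagonal scaling of a standard normal vector $\bm z$. The projection on a closed convex set is nonexpansive, and on $\cF_J$ the norm with weights $N_{\bj}/n$ is equivalent to $\|\cdot\|_2$. Hence $\bm z\mapsto f^*$ is Lipschitz into $\LL_2$ with constant $C\tau J^{-d/2}=Cn^{-1/2}$. By the Gaussian Poincar\'e inequality, $\int_Qf^*$ has variance at most $C|Q|/n$ for every cube $Q$.

Divide $[0,1]^d$ into $J_0^d$ congruent cubes $Q$, where $J_0=\lceil n^{1/(d+2)}\rceil$. Both $f^*$ and $\bar f$ are monotone. Applying \eqref{eq:approx} on this grid, and using \eqref{eq:tail} to bound their ranges, we find that
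$$
\E_0^X\|f^*-\bar f\|_1\lesssim J_0^{-1}+\sum_Q\E_0^X\Big|\int_Q(f^*-\bar f)\Big|\lesssim J_0^{-1}+(J_0^d/n)^{1/2}\lesssim n^{-1/(d+2)} .
$$
By Jensen's inequality, the same bound holds for $\E_0^X\|\hat f_n^*-\bar f\|_1$. By Markov's inequality, $\E_0^XR_n\le\gamma^{-1}\E_0^X\|f^*-\hat f_n^*\|_1\lesssim n^{-1/(d+2)}$. If $\|\hat f_n^*-f_{0,n}\|_1\le MR_n$, then Part (ii) implies that $c\epsilon_n\le MR_n+\|\hat f_n^*-\bar f\|_1$. The conditional probability of this event is at most a multiple of
$$
n^{-1/(d+2)}/\epsilon_n\le(n^{1/(d+2)}/J)^{(d-2)/4}\to0 .
$$
Since $\P_0(\Omega_n)\to1$, the proof is complete.
\end{proof}

\appendix
\section{Auxiliary results}

The first lemma is classical; see Robertson et al.\ \cite{robertson} for regression and Polonik \cite{polonik} for densities. We include a proof that does not require uniqueness of the estimator.

\begin{lemma}
\label{lem:level}
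{\rm(i)} Let $\rho$ be convex with right derivative $\psi$, let $w_i>0$, and let $\hat f$ minimize the finite sum $\sum_iw_i\rho(y_i-f(\bx_i))$ over $\cM$. If $t$ is none of the values $\hat f(\bx_i)$, then $\{\hat f>t\}$ maximizes $S_t(U)=\sum_iw_i\psi(y_i-t)\Ind_U(\bx_i)$ over $\cU$.

{\rm(ii)} Almost surely, $\hat f_n^{\rm ML}$ exists and has a version $\hat f$ with finitely many values. If $t>0$ is none of these, then $\{\hat f>t\}$ maximizes $S_t(U)=G_n(U)-t|U|$ over $\cU$.
\end{lemma}

\begin{proof}
In both parts, write $\hat U=\{\hat f>t\}$, fix $U\in\cU$, and let $D=U\setminus\hat U$ and $D'=\hat U\setminus U$. It suffices to show that $S_t(D)\le0\le S_t(D')$. Let $\delta>0$ be smaller than the distance from $t$ to the finite set of values in question.

(i) The functions $\hat f+\delta\Ind_D$ and $\hat f-\delta\Ind_{D'}$ are monotone on the points $\bx_i$, because $U$ is an upper set and no value crosses $t$. Their values at these points therefore extend to members of $\cM$. By convexity, passing to the first function changes the criterion by at most $-\delta S_t(D)$, and passing to the second changes it by at most $\delta S_t(D')$. Neither change can be negative.

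(ii) Among the nonnegative monotone functions with given values $f_i$ at the observations, the smallest is $\bx\mapsto\max\{f_i:\bX_i\preceq\bx\}$, with $\max\emptyset=0$. A maximizer of the likelihood must agree almost everywhere with a function of this form, since otherwise renormalization would increase the likelihood. A maximizer exists by compactness, since almost surely each set $\{\bx:\bX_i\preceq\bx\}$ has positive measure. By scaling, $\hat f$ also maximizes $\int\log f\,dG_n-\int f$ over all nonnegative $f\in\cM$. The functions $\hat f+\delta\Ind_D$ and $\hat f-\delta\Ind_{D'}$ belong to this class. They change the criterion by at least $\delta S_t(D)/t$ and $-\delta S_t(D')/t$, respectively, and neither change can be positive.
\end{proof}

The second lemma is a bracketing argument of the kind used for lower layers by Dudley \cite{dudley}. We need two refinements of it, one for product sets of small measure and one for upper sets that cut few cells. Let $P=E_1\times\cdots\times E_d$, where each $E_k\subset[0,1]$ is a finite union of intervals, and put $v=|P|$. By repeated halving, split each $E_k$ into $2^r$ consecutive pieces of equal measure. We call the products of these pieces the \emph{cells of level $r$}. Each has measure $v2^{-rd}$.

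\begin{lemma}
\label{lem:chain}
Let $d\ge3$, let $W$ satisfy {\rm(C3)} with $N=J^d$, and let $v\ge1/N$. For $\cV\subset\cU$, write $\Gamma(\cV)=\{\E\sup_{U\in\cV}W(U\cap P)^2\}^{1/2}$. The following hold with constants depending only on $b$ and $d$.
\begin{enumerate}
\item[{\rm(i)}] $\Gamma(\cU)\lesssim v^{1-1/d}/J$.
\item[{\rm(ii)}] If $K=2^{r_0}\le J$ and every $U\in\cV$ cuts at most $\eta K^{d-1}$ cells of level $r_0$, then $\Gamma(\cV)\lesssim\{\eta+(K/J)^{1/2}\}/J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The suprema will be bounded by sums of finite maxima, so no question of measurability arises. By (C3) and the Chernoff bound, for $|A|\le w$ and $x>0$,
$$
\P\{|W(A)|>C(\sqrt{wx/N}+x/N)\}\le2e^{-x},\qquad\P\{|W|(A)>C(w+x/N)\}\le e^{-x}.
$$
For any family of at most $e^H$ such sets, with $H\ge1$, the union bound gives
\begin{equation}
\label{eq:max}
\{\E\max W(A)^2\}^{1/2}\lesssim\sqrt{wH/N}+H/N,\qquad\{\E\max|W|(A)^2\}^{1/2}\lesssim w+H/N .
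\end{equation}

Suppose that every $U\in\cV$ cuts at most $k_r$ cells of level $r$, and let $H_r=1+k_0+\cdots+k_r$. Let $U_r$ be the union of the cells of level $r$ contained in $U$, and $V_r$ the union of those cut by $U$. Given $(U_r,V_r)$, the pair $(U_{r+1},V_{r+1})$ is determined by labeling each of at most $2^dk_r$ cells as contained in, cut by, or disjoint from $U$. Hence the sequence of pairs up to level $r+1$ takes at most $e^{CH_r}$ values as $U$ ranges over $\cV$.

Let $R\ge0$ be the largest integer with $2^{Rd}\le vN$. Then
$$
|W(U\cap P)|\le|W(U_0)|+\sum_{r=0}^{R-1}|W(U_{r+1}\setminus U_r)|+|W|(V_R),
$$
where $U_0\in\{\emptyset,P\}$, $U_{r+1}\setminus U_r\subset V_r$ and $|V_r|\le H_rv2^{-rd}$. Apply \eqref{eq:max} to each term. For $r\le R$ we have $1/N\le(v2^{-rd}/N)^{1/2}$, and also $v2^{-Rd}\lesssim(v2^{-Rd}/N)^{1/2}$. Therefore
\begin{equation}
\label{eq:chain}
\Gamma(\cV)\lesssim(v/N)^{1/2}\sum_{r=0}^RH_r2^{-rd/2}.
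\end{equation}

(i) An upper set that meets a cell contains all later cells on the same diagonal. It thus cuts at most one cell on each diagonal, and we may take $k_r=d2^{r(d-1)}$. The terms in \eqref{eq:chain} are then of the order $2^{r(d/2-1)}$. Since $d\ge3$, the last term dominates. As $2^R\le v^{1/d}J$, we get $\Gamma(\cU)\lesssim v^{1/2}J^{-d/2}(v^{1/d}J)^{d/2-1}=v^{1-1/d}/J$.

(ii) For $r\ge r_0$, every cut cell of level $r$ lies in a cut cell of level $r_0$. By the diagonal argument, each of the latter contains at most $d2^{(r-r_0)(d-1)}$ of the former. So we may take $k_r=d\eta2^{r(d-1)}$ for $r\ge r_0$, and $k_r=d2^{r(d-1)}$ for $r<r_0$. Then $H_r\lesssim\min\{2^r,K\}^{d-1}+\eta2^{r(d-1)}$, and \eqref{eq:chain} gives
$$
\Gamma(\cV)\lesssim J^{-d/2}(K^{d/2-1}+\eta J^{d/2-1})\le\{(K/J)^{1/2}+\eta\}/J .
$$
This completes the proof.
\end{proof}

\end{document}
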